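# Tight Memory Bounds for Controlling the Return Variance with a Linear Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

In risk-averse reinforcement learning, the variance of the return is often replaced by a step-wise quantity that is easier to optimize. The reward volatility of Bisi et al. (2019) is one such quantity: it bounds the return variance and obeys a linear Bellman equation. On uncorrelated rewards, however, the bound can be too large by a factor of the effective horizon $H$. In this paper, we determine how much of this factor can be removed by any bound with a linear Bellman equation, when the state is augmented with a memory taking $m$ values. With a deterministic memory and rewards in $\{-1,0,1\}$, the optimal worst-case factor is $\Theta(H/m^{3/2})$ for $m\le\sqrt H$. It is thus still of order $H^{1/4}$ at $m=\sqrt H$, and it falls to a constant at $m=\Theta(\sqrt H\log H)$. For real-valued rewards the factor is $\Theta(1+H/m)$, and with a randomized memory it is $\Theta(1+H/m^2)$. The lower bounds hold in two-state environments and are matched by explicit constructions.

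## 1 Introduction

The variance of the return is a standard measure of risk in Reinforcement Learning (RL), but its Bellman equation lacks the monotonicity on which policy improvement relies (Sobel 1982). Bisi et al. (2019) consider instead the *reward volatility*, the variance of a single reward drawn from the occupancy measure. Volatility is the expected discounted sum of a step-wise cost, which gives their TRVO algorithm a monotonic improvement guarantee. By their Lemma 1, it also bounds the normalized return variance.

This bound can be very loose. Consider a trader holding one unit of an asset whose price moves by a fair tick at each step. The volatility is $1$, while the normalized return variance is about $1/(2H)$, where $H$ is the effective horizon. A cost that sees one reward at a time cannot tell fluctuations that cancel from fluctuations that accumulate. The natural remedy is to add a summary of past rewards to the state. A summary with $m$ values multiplies the size of the state space by $m$, so we ask what each $m$ can achieve.

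This paper answers the question for bounded martingale-difference rewards. Our main contribution concerns deterministic memories and tick-valued rewards, where the best bound decays as $m^{-3/2}$. The lower bound rests on an inequality for step functions. The matching construction is a counter that corrects itself only after a long excursion. Our second contribution is to show that the exponent becomes $1$ for real-valued rewards and $2$ for randomized memories.

Section 2 fixes the notation. Section 3 defines the class of bounds and states the main theorem. The lower bounds are presented in Section 4 and the constructions in Section 5. Section 6 discusses earlier work. All proofs are in Appendix A.

## 2 Preliminaries

We consider a Markov Decision Process (MDP) with states $\mathcal S$, actions $\mathcal A$, bounded reward $\mathcal R(s,a)$, a fixed initial distribution, and discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. The discounted average of a sequence is
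$$\langle f_t\rangle:=(1-\gamma)\sum_{t\ge0}\gamma^tf_t,$$
and it satisfies
$$\langle f_t\rangle=(1-\gamma)f_0+\gamma\langle f_{t+1}\rangle. \tag{1}$$

Writing $R_t=\mathcal R(s_t,a_t)$, the normalized expected return, normalized return variance and reward volatility of a policy $\pi$ are
$$J_\pi:=\mathbb E_\pi\langle R_t\rangle,\qquad \bar\sigma^2_\pi:=\operatorname{Var}_\pi\langle R_t\rangle,\qquad \nu_\pi^2:=\mathbb E_\pi\langle(R_t-J_\pi)^2\rangle .$$
In this notation, Lemma 1 of Bisi et al. (2019) reads $\bar\sigma^2_\pi\le\nu^2_\pi$.

An *$m$-state memory* is a set $\mathcal Z$ with at most $m$ elements, an initial element $z_0$, and a time-invariant kernel that draws $z_{t+1}$ given $(z_t,s_t,a_t,s_{t+1})$. The memory is *deterministic* if the kernel consists of point masses. The pairs $(s_t,z_t)$ are the states of the *augmented MDP*.

All functions and kernels are measurable. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

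## 3 Variance Certificates

**Definition.** An *$m$-state certificate* is an $m$-state memory together with a bounded cost $c(s,z,a)$, of any sign, such that
$$\bar\sigma^2_{\tilde\pi}\le\rho_{\tilde\pi}:=\mathbb E_{\tilde\pi}\langle c(s_t,z_t,a_t)\rangle$$
for every stationary policy $\tilde\pi$ of the augmented MDP. We call $\rho_\pi$ its *value* at $\pi$.

Given a certificate and $\lambda\ge0$, the quantity $J-\lambda\rho$ is an ordinary expected return, for the reward $\mathcal R-\lambda c$. It lies below the mean-variance objective $J-\lambda\bar\sigma^2$. Dynamic programming and trust region methods (Schulman et al. 2015) apply to it unchanged.

The certificate may be tailored to the MDP and to the current policy $\pi$. For instance, $c=(\mathcal R-J_\pi)^2$ is a one-state certificate with value $\nu^2_\pi$ at $\pi$.

More generally, let $\varrho\ge\bar\sigma^2$ be any risk measure on the augmented MDP that satisfies the performance difference inequality behind TRVO:
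$$\varrho_{\tilde\pi}\le\varrho_\pi+\mathbb E_{\tilde\pi}\langle A_\pi(s_t,z_t,a_t)\rangle\quad\text{for all stationary }\tilde\pi,$$
where the advantage $A_\pi$ is bounded and has mean zero under $\pi$. Then $c=\varrho_\pi+A_\pi$ is a certificate with value $\varrho_\pi$. Our lower bounds therefore apply to every such measure.

Fix a stationary policy $\pi$ of the original MDP and put $x_t=R_t-J_\pi$. We call the MDP and policy a *white instance* if $|\mathcal R-J_\pi|\le1$ everywhere and
$$\mathbb E_\pi[x_t\mid x_0,\dots,x_{t-1}]=0\quad\text{for all }t.$$
The instance is *tick-valued* if, in addition, $\mathcal R-J_\pi$ takes values in $\{-1,0,1\}$. Every white instance has $\bar\sigma_\pi^2\le1/H$, while its volatility can equal $1$.

For each white instance, take the infimum of $\rho_\pi$ over deterministic $m$-state certificates. Let $V_{\rm real}(m)$ be the supremum of this infimum over white instances, and $V_{\rm tick}(m)$ its supremum over tick-valued ones. Define $V_{\rm rand}(m)$ like $V_{\rm real}(m)$, with randomized memories allowed.

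**Theorem 1.** *There is an absolute constant $K$ such that, for all $m\ge1$ and $\gamma\in[1/2,1)$,*
$$\frac1K\left(\frac1H+\frac{e^{-Km/\sqrt H}}{m^{3/2}}\right)\le V_{\rm tick}(m)\le K\left(\frac1H+\frac{e^{-m/(K\sqrt H)}}{m^{3/2}}\right).$$
*Moreover,*
$$V_{\rm real}(m)=\Theta\!\left(\frac1H+\frac1m\right),\qquad V_{\rm rand}(m)=\Theta\!\left(\frac1H+\frac1{m^2}\right).$$
*The last rate is unchanged if only tick-valued instances are considered.*

The hard instances have $\bar\sigma^2_\pi=\Theta(1/H)$, so the theorem can be read as follows.

| Memory | Rewards | Overestimation factor for $m\le\sqrt H$ | States needed for a constant factor |
|---|---|---|---|
| deterministic | real-valued | $\Theta(H/m)$ | $\Theta(H)$ |
| deterministic | tick-valued | $\Theta(H/m^{3/2})$ | $\Theta(\sqrt H\log H)$ |
| randomized | either | $\Theta(H/m^2)$ | $\Theta(\sqrt H)$ |

In particular, in the worst case no memory of bounded size improves the volatility bound by more than a constant factor.

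**Remark.** The definition lets policies observe the memory, as state-wise policy improvement on the augmented MDP requires. For a deterministic, reward-driven construction that must work in every MDP, this is no restriction, since the MDP can carry a copy of the memory.

For randomized memories the requirement matters. Let $z$ start at $0$. At each step with $z=0$, let it switch permanently, with probability $1-\gamma$, to a random sign of mean $x_t$. Given the rewards, the cost $(1-\gamma)x^2\mathbf 1\{z=0\}+2zx$ has expected discounted average $\langle x_t\rangle^2$, provided the policy ignores $z$. Optimizing under that restriction is a partially observed problem, which Theorem 1 does not cover.

## 4 Lower Bounds

Let $X$ be $\{-1,1\}$ or $[-1,1]$. The MDP $\mathcal M_X$ has two absorbing states, $0$ and $1$, each initial with probability $1/2$. Its action set is $X$, and the reward equals the action. The policy $\pi$ chooses uniformly from $X$. This is a white instance with $J_\pi=0$, and every certificate satisfies
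$$\rho:=\rho_\pi\ge\bar\sigma_\pi^2=\frac{1-\gamma}{1+\gamma}\,\mathbb E x_0^2\ge\frac1{6H}. \tag{2}$$

In state $1$, the memory is itself an MDP with states $\mathcal Z$ and actions $X$. We write $z'$ for the successor of $(z,x)$ in it. The first step is to show that a certificate of small value must track the sum of the rewards.

**Lemma 2.** *For every certificate on $\mathcal M_X$ and every $\beta>0$, there are functions $Y:\mathcal Z\to[-H,\infty)$ and $\ell:\mathcal Z\times X\to[0,\infty)$ such that $Y(z_0)\ge0$ and, in state $1$,*
$$\gamma\,\mathbb E[Y(z')\mid z,x]\ge Y(z)+x-\beta-\ell(z,x),\qquad \mathbb E_\pi\langle\ell(z_t,x_t)\rangle=\rho/\beta. \tag{3}$$

One can think of $Y$ as a queue with $m$ possible levels, which is served at rate $\beta$ and discards an amount $\ell$. The input spreads the distribution of $Y$, so no level can carry much probability unless $\beta$ or $\ell$ is large. This gives two of the three exponents.

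**Theorem 3.** *Every $m$-state certificate on $\mathcal M_{\{-1,1\}}$ has $\rho\ge1/(16m^2)$. Every deterministic $m$-state certificate on $\mathcal M_{[-1,1]}$ has $\rho\ge1/(1024m)$.*

The deterministic tick-valued case is more delicate. The spreading argument alone allows a service rate of order $1/m$ to replace all discarding. The next lemma shows that a deterministic queue cannot make such use of its service until the rate reaches order $1/\sqrt m$, wherever its levels are placed.

**Lemma 4 (Staircase Inequality).** *Let $T:\mathbb R\to[0,1]$ be a nonincreasing step function with at most $m$ jumps. Suppose that $T=1$ on $(-\infty,0]$ and $T(D)\le1/2$ for some $D>0$. If $0<\delta\le1/(4\sqrt m)$, then*
$$\int_{\mathbb R}\left(\frac{T(u-1)+T(u+1)}2-T(u-\delta)\right)_+du\ge\frac1{16(D+2)}.$$

We apply it to the tail distribution of the queue, with $\beta$ of order $1/\sqrt m$. For $m\le\sqrt H$, this forces $\rho/\beta$ to be of order at least $1/m$.

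**Theorem 5.** *If $H\ge\max\{1024,\,32m^{3/2}\}$, every deterministic $m$-state certificate on $\mathcal M_{\{-1,1\}}$ has*
$$\rho\ge2^{-13}\,m^{-3/2}\,2^{-64m/\sqrt H}.$$

## 5 Optimal Certificates

Our memories read only the centered rewards $x_t=R_t-J_\pi$. Since $\bar\sigma^2_{\tilde\pi}\le\mathbb E_{\tilde\pi}[\langle x_t\rangle^2]$, it suffices to bound this second moment under every policy.

### 5.1 A counter with windows

A finite counter must sometimes discard part of the sum. If it simply saturates, some reward sequences make it discard at every step, so each discard must carry a constant charge. The following machine keeps discards far apart on every sequence.

Let $n\ge2$ be even. The states are the $2n(n+1)$ triples
$$(b,k,i),\qquad b\in\{-1,1\},\quad1\le k\le n,\quad-k\le i\le k-1.$$
We call $(b,k)$ the *window*. The initial state is $(1,n,n/2)$. On input $x\in\{-1,0,1\}$, the machine replaces $i$ by $i-bx$, with two exceptions:

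- **Inward exit.** If $i-bx=k$, it moves to $(b,k+1,0)$, or to $(-b,n,0)$ when $k=n$.
- **Outward exit.** If $i-bx=-k-1$, it moves to $(b,\max\{k-1,1\},0)$.

Only outward exits discard part of the sum. Any sequence needs more than $k$ steps to produce one, so a charge of order $1/k$ suffices. Fair signs need about $k^2$ steps. With $k$ typically of order $n$, this suggests a value of order $n^{-3}$. We also place an exact counter of range $N$ in front of the machine.

**Theorem 6.** *For every even $n\ge2$ and integer $N\ge1$, every tick-valued instance has a deterministic certificate with at most $2N+4n(n+1)$ states and*
$$\rho_\pi\le\frac8H+\frac{64}{n^3}\,e^{-N/\sqrt H}.$$

### 5.2 Rounded moving averages

For real-valued rewards, we use an exponential moving average rounded to a grid that becomes coarser away from zero.

**Theorem 7.** *For $1\le L\le H$, every white instance has certificates of value $O(1/L)$ with $O(L)$ deterministic states, and with $O(\sqrt L)$ randomized states.*

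## 6 Related Works

Two lines of research meet in this paper. The first concerns step-wise risk measures. Penalizing the variance of the per-step reward goes back at least to Filar, Kallenberg, and Lee (1989). Bisi et al. (2019) relate it to the return variance and derive TRVO. Zhang, Liu, and Whiteson (2021) and Xia and Ma (2023) optimize objectives of this type through sequences of risk-neutral problems.

The closest refinement of the variance inequality that we know is by Cacciamani et al. (2026). They center each reward at its own mean and obtain a bound between $\bar\sigma^2_\pi$ and $\nu^2_\pi$. On white instances these means coincide, so their bound equals the volatility and the factor $H$ remains. Augmenting the state with the accumulated reward is classical (Mannor and Tsitsiklis 2011; Bäuerle and Ott 2011). We know of no earlier lower bound on the memory needed to tighten the volatility bound.

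The second line is finite-memory inference, which goes back to Hellman and Cover (1970). With $m$ states, the bias of a coin can be estimated with squared error $\Theta(1/m)$, with or without randomization (Leighton and Rivest 1986; Berg, Ordentlich, and Shayevitz 2021). Deterministic prediction of bounded individual sequences has square-loss regret $\Theta(m^{-2/3})$ (Dar and Feder 2014). A certificate must be valid under every policy but small only under one, which is a different requirement and leads to different rates.

Several ideas in the proofs are borrowed. The memory of Theorem 7 is a variant of the exponentially decaying memory machine (Meron and Feder 2004; Dar and Feder 2014). The telescoping potentials are those of reward shaping (Ng, Harada, and Russell 1999). Theorem 3 uses a discrete form of Tanaka's formula. The proof of Lemma 4 adapts the contact-set method of the Alexandrov–Bakelman–Pucci estimate, in its parabolic form (Tso 1985).

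## 7 Conclusions

We have determined how far the volatility bound can be tightened, on white instances, without giving up a linear Bellman equation on a fully observed state. In the worst case, removing the factor $H$ takes a number of memory states polynomial in $H$. The trade-off depends on whether the rewards are tick-valued and on whether the memory can randomize. Our certificates are valid under every policy, but we have estimated their values only for martingale-difference rewards. The optimal trade-off for correlated rewards remains open.

## A Proofs

### A.1 From certificates to queues

**Proof of Lemma 2.** We use one standard fact (Puterman 1994, Section 6.2). In a finite-state MDP with bounded cost $f$, the infimum $U(z)$ of $\mathbb E_z\sum_t\gamma^tf(z_t,x_t)$ over stationary policies satisfies
$$U(z)\le f(z,x)+\gamma\,\mathbb E[U(z')\mid z,x]\quad\text{for all }z,x. \tag{4}$$

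Let $\rho_0$ and $\rho_1$ be the values of the certificate under $\pi$, conditional on the two initial states. Thus $\rho=(\rho_0+\rho_1)/2$.

Let $\tau$ be any stationary policy of the memory MDP, and put $J_\tau=\mathbb E_\tau\langle x_t\rangle$. Play $\pi$ in state $0$ and $\tau$ in state $1$. The two conditional means of the normalized return are $0$ and $J_\tau$, so its variance is at least $J_\tau^2/4$. Hence $\hat c(z,x):=2\rho_0+2c(1,z,x)$ satisfies
$$\mathbb E_\tau\langle\hat c\rangle\ge J_\tau^2\quad\text{for all }\tau,\qquad\mathbb E_\pi\langle\hat c\rangle=4\rho.$$

Let $\Psi$ be the optimal value function for the cost $\hat c$. Then $\Psi(z_0)\ge0$. By (4),
$$\ell(z,x):=\frac{\hat c(z,x)+\gamma\mathbb E[\Psi(z')\mid z,x]-\Psi(z)+(1-\gamma)\Psi(z_0)}{4\beta}\ge0.$$
By (1), the terms in $\Psi$ have expected discounted average zero under every policy. Therefore $\mathbb E_\pi\langle\ell\rangle=\rho/\beta$, and
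$$\mathbb E_\tau\langle\ell\rangle\ge\frac{J_\tau^2}{4\beta}\ge J_\tau-\beta .$$

Let $Y$ be the optimal value function for the cost $\ell+\beta-x$. The last display gives $Y(z_0)\ge0$. This cost is at least $-1$, so $Y\ge-H$. Finally, (4) gives the inequality in (3). ∎

In A.2 and A.4 we work in state $1$ under $\pi$. We let $(z,x,z')$ be $(z_t,x_t,z_{t+1})$ at an independent random time with law $(1-\gamma)\gamma^t$. Then $x$ is uniform on $X$ and independent of $z$, and by (1),
$$\operatorname{Law}(z)=(1-\gamma)\,\delta_{z_0}+\gamma\operatorname{Law}(z'). \tag{5}$$

### A.2 Randomized memories and real-valued rewards

**Proof of Theorem 3.** Apply Lemma 2 with $\beta=\sqrt\rho$, which is positive by (2). Write $Y=Y(z)$ and define
$$\hat Y=\gamma\mathbb E[Y(z')\mid z,x]+(1-\gamma)Y(z_0),\qquad\xi=\hat Y-Y-x.$$
By (5), $\mathbb E\xi=0$. By (3) and $Y(z_0)\ge0$, we have $\xi\ge-\beta-\ell$. Hence
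$$\mathbb E|\xi|\le2(\beta+\rho/\beta)=4\sqrt\rho.$$

For every real $u$, (5) and Jensen's inequality give
$$\mathbb E|Y-u|\ge\mathbb E|\hat Y-u|\ge\mathbb E|Y+x-u|-4\sqrt\rho.$$
With $\psi(y):=\mathbb E|y+x|-|y|$, this says
$$\mathbb E\,\psi(Y-u)\le4\sqrt\rho. \tag{6}$$

For $X=\{-1,1\}$ we have $\psi(y)=(1-|y|)_+$. Some value $u$ of $Y$ has probability at least $1/m$. Then (6) gives $1/m\le4\sqrt\rho$, which is the first claim.

For $X=[-1,1]$ we have $\psi(y)=\frac12(1-|y|)_+^2$. By (6), $\mathbb P(|Y-u|\le1/2)\le32\sqrt\rho$ for all $u$. The density of $Y+x$ at $u$ is $\frac12\mathbb P(|Y-u|\le1)$, so it is at most $32\sqrt\rho$.

If the memory is deterministic, $\hat Y$ takes at most $m$ values. By Markov's inequality, $Y+x$ lies within $8\sqrt\rho$ of one of them with probability at least $1/2$. Thus $1/2\le m\cdot16\sqrt\rho\cdot32\sqrt\rho$, which is the second claim. ∎

### A.3 Staircase inequality

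**Proof of Lemma 4.** Denote the integrand by $\epsilon(u)$. Put $q(u)=T(u-\delta)-T(u)\ge0$. The set $\{q>0\}$ has measure at most $m\delta$.

*Contact points.* Let $\Lambda=1/(2(D+2))$. For $\theta\in(0,\Lambda)$, define
$$f_\theta(u)=T(u)+\theta\max\{u,-1\},\qquad h_\theta(u)=\min_{v\in u+\mathbb Z}f_\theta(v).$$
For $v\le0$ we have $f_\theta(v)\ge1-\theta$. Every class modulo $1$ has a point in $[D,D+1)$, where
$$f_\theta\le\tfrac12+\theta(D+1)<1-\theta.$$
Also, $f_\theta(v)\to\infty$ as $v\to\infty$. The minimum therefore exists and is attained only at positive points. The function $h_\theta$ is bounded and $1$-periodic.

Let $I(u)=\{\theta\in(0,\Lambda):f_\theta(u)=h_\theta(u)\}$. This is an interval, because each $f_\theta(v)$ is affine in $\theta$. Let $\kappa(u)$ be its length.

If $I(u)$ is nonempty, then $u>0$. In that case, for every other $v\in u+\mathbb Z$,
$$\theta\mapsto f_\theta(v)-f_\theta(u)\ \text{ is affine, nonnegative on }I(u),\text{ and has slope of absolute value at least }1. \tag{7}$$
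The intervals belonging to one class cover $(0,\Lambda)$, and by (7) any two share at most one point. Integrating over classes gives
$$\int_{\mathbb R}\kappa=\Lambda. \tag{8}$$

Taking $v=u\pm1$ shows that every $\theta\in I(u)$ satisfies $T(u)-T(u+1)\le\theta\le T(u-1)-T(u)$. Hence, whenever $\kappa(u)>0$,
$$\kappa(u)\le T(u-1)+T(u+1)-2T(u)\le2q(u)+2\epsilon(u). \tag{9}$$

*Contact points near jumps.* Let $G=\{u:q(u)\ge\kappa(u)/4>0\}$. It has measure at most $m\delta$. For every $v$,
$$f_\theta(v-\delta)+\theta\delta\ge f_\theta(v)+q(v). \tag{10}$$
In particular,
$$\Gamma_\theta(r):=h_\theta(r-\delta)-h_\theta(r)+\theta\delta\ge0\quad\text{for all }r\text{ and }\theta.$$

Suppose that $u\in G\cap(r+\mathbb Z)$ and that $\theta$ lies in the middle half of $I(u)$. Then the right side of (10) is at least $h_\theta(r)+\kappa(u)/4$ for every $v\in r+\mathbb Z$. For $v=u$ this follows from the definition of $G$, and for $v\ne u$ it follows from (7). So $\Gamma_\theta(r)\ge\kappa(u)/4$.

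The middle halves are disjoint and have lengths $\kappa(u)/2$. Therefore
$$\int_0^\Lambda\Gamma_\theta(r)\,d\theta\ge\frac18\sum_{u\in G\cap(r+\mathbb Z)}\kappa(u)^2.$$
Integrate over $r\in[0,1)$. The two terms in $h_\theta$ cancel by periodicity, so the left side becomes $\delta\Lambda^2/2$. Thus $\int_G\kappa^2\le4\delta\Lambda^2$. By Cauchy–Schwarz,
$$\int_G\kappa\le\sqrt{m\delta\cdot4\delta\Lambda^2}=2\delta\sqrt m\,\Lambda\le\frac\Lambda2 .$$

*The remaining contact points.* Outside $G$, (9) gives $\kappa\le4\epsilon$. By (8), the integral of $\kappa$ outside $G$ is at least $\Lambda/2$. Hence $\int\epsilon\ge\Lambda/8$, as claimed. ∎

### A.4 Deterministic memories and tick-valued rewards

**Proof of Theorem 5.** Put $\delta=1/(4\sqrt m)$ and apply Lemma 2 with $\beta=\delta/2$. The hypothesis gives $4m/H\le\beta$. Write $Y_t=Y(z_t)$ and $\ell_t=\ell(z_t,x_t)$. Since the memory is deterministic, (3) holds along every path:
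$$Y_{t+1}\ge Y_t+x_t-\beta-\ell_t+Y_{t+1}/H. \tag{11}$$

*Step 1: closing the gaps between levels.* Let $U=\bigcup_z[Y(z)-3,Y(z)+1]$. Let $g(y)\in[0,4m]$ be the measure of $U\cap(-\infty,y]$, and put $\bar g(y)=y-g(y)$. Both functions are nondecreasing and $1$-Lipschitz. On each interval $[Y(z)-3,Y(z)+1]$, the function $g$ has slope $1$ and $\bar g$ is constant.

Since $Y\ge-H$, (11) implies $Y_{t+1}\ge Y_t-3-\ell_t$. Hence $\bar g(Y_{t+1})\ge\bar g(Y_t)-\ell_t$. As $Y_0\ge0$, it follows that
$$Y_{t+1}\ge\bar g(Y_{t+1})\ge-4m-\sum_{j\le t}\ell_j.$$
Substituting this into the last term of (11) gives
$$Y_{t+1}\ge Y_t+x_t-\delta-\ell'_t,\qquad\ell_t':=\ell_t+\frac1H\sum_{j\le t}\ell_j.$$
Applying $g$ yields $g(Y_{t+1})\ge g(Y_t)+x_t-\delta-\ell'_t$.

Exchanging sums shows that $\langle\ell'_t\rangle=2\langle\ell_t\rangle$. So $W=g(Y(z))$ and $W'=g(Y(z'))$ lie in $[0,4m]$ and satisfy
$$\mathbb E(W+x-\delta-W')_+\le2\rho/\beta=16\rho\sqrt m. \tag{12}$$

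*Step 2: the tail of $W$.* Define
$$T_0(u)=\mathbb P(W\ge u),\qquad\epsilon_0(u)=\mathbb P(W'+\delta<u\le W+x).$$
By (12), $\int\epsilon_0\le16\rho\sqrt m$. By (5) and $\gamma\ge1/2$, we have $\mathbb P(W'\ge u)\le T_0(u)/\gamma\le(1+2/H)T_0(u)$. Consequently,
$$\frac{T_0(u-1)+T_0(u+1)}2=\mathbb P(W+x\ge u)\le\Big(1+\frac2H\Big)T_0(u-\delta)+\epsilon_0(u). \tag{13}$$

*Step 3: choosing a part of the tail.* Let $D=\min\{\sqrt H/16,\,2m\}$, so that $D\ge2$. Choose an integer $j\ge0$ maximizing $2^jT_0(jD)$. Since $T_0(0)=1$ and $T_0$ vanishes beyond $4m$,
$$p:=T_0(jD)\ge2^{-j}\ge2^{-4m/D}\ge2^{-2-64m/\sqrt H}.$$

Set $T(u)=\min\{1,T_0(u+jD)/p\}$. It has at most $m$ jumps and equals $1$ for $u\le0$. By the choice of $j$, $T(iD)\le2^{-i}$ for all integers $i\ge0$. Hence Lemma 4 applies, and $\int_0^\infty T\le2D$.

The integrand of Lemma 4 vanishes where $T(u-\delta)=1$. Elsewhere $u>\delta$, and (13) bounds it by $\frac2HT(u-\delta)+\epsilon_0(u+jD)/p$. Therefore
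$$\frac1{32D}\le\frac1{16(D+2)}\le\frac{4D}H+\frac{16\rho\sqrt m}p.$$
Since $4D/H\le1/(64D)$, we obtain $\rho\ge p/(1024D\sqrt m)$. The claim follows from $D\le2m$ and the bound on $p$. ∎

### A.5 The counter with windows

**Proof of Theorem 6.** The memory contains a counter $S_t$, with $S_0=0$, that adds the inputs until $|S_t|=N$ and then freezes. The machine of Section 5.1, with state $(b_t,k_t,i_t)$, receives the input
$$x'_t=x_t\mathbf 1\{|S_t|=N\}.$$
At most $2N-1+4n(n+1)$ joint states are reachable. Let $O_t$ be the indicator of an outward exit at step $t$.

*What the machine stores.* Put $B_n=n/2$ and $B_k=B_{k+1}+k$ for $0\le k<n$, so that $B_0=B_1$. Let $\phi_t=b_t(B_{k_t}-i_t)$. Then $\phi_0=0$.

A step inside a window adds $x'_t$ to $\phi_t$. So does an inward exit, because $B_k-k=B_{k+1}$ for $k<n$ and $B_n-n=-B_n$. An outward exit replaces $b(B_k+k+1)$ by $bB_{k-1}=b(B_k+k-1)$. Hence
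$$\phi_{t+1}=\phi_t+x'_t-2b_tO_t,\qquad|\phi_{t+1}|\le|\phi_t+x'_t|. \tag{14}$$

*Validity.* Let $\Phi_t=S_t+\phi_t$. By (1) and (14),
$$\langle x_t\rangle=\langle\Phi_{t+1}\rangle/H+2\langle b_tO_t\rangle.$$
An outward exit at time $t$ ends a stay of more than $k_t$ steps in one window. These stays are disjoint, and each of their steps has discount weight at least $\gamma^t$. Therefore $\langle k_tO_t\rangle\le1$. Cauchy–Schwarz then gives $\langle O_t\rangle^2\le\langle O_t/k_t\rangle$. On every input sequence we thus have
$$\langle x_t\rangle^2\le\langle c_t\rangle,\qquad c_t:=\frac{2\Phi_{t+1}^2}{H^2}+\frac{8O_t}{k_t}.$$
The cost $c_t$ is a function of the current memory and $x_t$, so it defines a certificate.

*Value of the first term.* Under $\pi$, both $x'_t$ and $x_t-x'_t$ are martingale differences bounded by $1$. So $\mathbb ES_t^2\le t$ and, by (14), $\mathbb E\phi_t^2\le t$. Hence $\mathbb E\Phi_{t+1}^2\le4(t+1)$. As $\langle t+1\rangle=H$, the first term contributes at most $8/H$.

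*Value of the second term.* Let $\alpha=2/((n+1)^2(n+2))$. For $0\le k\le n$, put
$$d_k=\frac k{k+1}\Big(1-\frac\alpha2(k+1)^2(k+2)\Big),\qquad M_k=\sum_{j=k}^nd_j,$$
and let $M_{n+1}=0$. We have $d_k\ge0$ and $d_0=d_n=0$, so $M_0=M_1$ and $M_n=M_{n+1}$. Direct subtraction gives
$$(k+1)d_k-kd_{k-1}=1-\alpha k(k+1)(2k+1). \tag{15}$$

Define
$$F(k,i)=M_k-\frac{d_k\,i}k-\alpha\,i(k-i).$$
Then $F(k,0)=M_k$ and $F(k,k)=M_{k+1}$. By (15), $F(k,-k-1)=M_{k-1}+1/k$. With $F_t=F(k_t,i_t)$, every transition therefore satisfies
$$F_{t+1}+O_t/k_t=F(k_t,\,i_t-b_tx_t').$$
The function $F$ is quadratic in $i$ with leading coefficient $\alpha$. So the right side has expectation $\mathbb EF_t+\alpha\,\mathbb E(x'_t)^2$.

For $i\le k$ we have $F(k,i)\ge M_{k+1}-\alpha k^2/4\ge-\alpha n^2/4=F_0$. By (1),
$$\langle F_t-F_{t+1}\rangle=(F_0-\langle F_{t+1}\rangle)/H\le0.$$
Hence
$$\mathbb E\langle O_t/k_t\rangle\le\alpha\,\mathbb E\langle(x'_t)^2\rangle\le\alpha\,\big\langle\mathbb P(|S_t|=N)\big\rangle. \tag{16}$$

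Finally, convexity and $\gamma\le e^{-1/H}$ give
$$\mathbb E\cosh(S_t/\sqrt H)\le\cosh(1/\sqrt H)^t\le e^{t/(2H)}\le\gamma^{-t/2}.$$
Since $\langle\gamma^{-t/2}\rangle=1+\sqrt\gamma\le2$, Markov's inequality bounds the last average in (16) by $4e^{-N/\sqrt H}$. The second term therefore contributes at most $32\alpha e^{-N/\sqrt H}\le64n^{-3}e^{-N/\sqrt H}$. ∎

### A.6 Rounded moving averages

**Proof of Theorem 7.** For $0<\Delta\le1$, consider the grid of points $\pm g_i$, where
$$g_0=0,\qquad g_{i+1}=\min\{L,\ g_i+\Delta(1+g_i^2/L)\}.$$
Apart from $L$ itself, it has at most $1+\sqrt L/\Delta$ points in $[0,\sqrt L)$, and at most $1+2^{-j}\sqrt L/\Delta$ points in $[2^j\sqrt L,2^{j+1}\sqrt L)$. Its size is therefore $O(\sqrt L/\Delta)$.

The memory is a grid point $\Phi_t$, with $\Phi_0=0$. We obtain $\Phi_{t+1}$ by rounding
$$y_t=(1-1/L)\Phi_t+x_t\in[-L,L].$$
By (1), on every path,
$$\langle x_t\rangle=\langle x_t+\Phi_t-\gamma\Phi_{t+1}\rangle. \tag{17}$$

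*Deterministic rounding.* Take $\Delta=L^{-1/2}$, which gives $O(L)$ states, and round toward zero. By (17) and Jensen's inequality, the cost
$$c_t=(x_t+\Phi_t-\gamma\Phi_{t+1})^2=\Big(\frac{\Phi_t}L+(y_t-\Phi_{t+1})+\frac{\Phi_{t+1}}H\Big)^2$$
defines a certificate.

We have $|\Phi_{t+1}|\le|y_t|$. A centered variable $x$ with $|x|\le1$ satisfies $\mathbb E(w+x)^4\le w^4+8w^2+3$ for every real $w$. Under $\pi$, therefore,
$$\mathbb E\Phi_{t+1}^2\le(1-1/L)\mathbb E\Phi_t^2+1,\qquad\mathbb E\Phi_{t+1}^4\le(1-1/L)\mathbb E\Phi_t^4+8\mathbb E\Phi_t^2+3.$$
By induction, $\mathbb E\Phi_t^2\le L$ and $\mathbb E\Phi_t^4\le11L^2$. Moreover, $|y_t-\Phi_{t+1}|\le\Delta(1+\Phi_{t+1}^2/L)$. Since $L\le H$, each of the three terms inside the square has second moment $O(1/L)$.

*Randomized rounding.* Take $\Delta=1/4$, which gives $O(\sqrt L)$ states. Round $y_t$ without bias to one of its two neighbouring grid points.

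Under every policy, including those that observe the memory, the errors $\zeta_t=\Phi_{t+1}-y_t$ are martingale differences. So $\mathbb E[\langle\zeta_t\rangle^2]\le\mathbb E\langle\zeta_t^2\rangle/H$. Equation (17) becomes
$$\langle x_t\rangle=\langle\Phi_t/L+y_t/H\rangle-\gamma\langle\zeta_t\rangle.$$
Hence the cost
$$c_t=2\Big(\frac{\Phi_t}L+\frac{y_t}H\Big)^2+\frac2H\,\mathbb E[\zeta_t^2\mid\Phi_t,x_t]$$
defines a certificate.

The rounding variance is the product of the distances from $y_t$ to its two neighbours. The smaller distance is at most $|y_t-\Phi_t|\le2$, and the larger is at most $\Delta(1+y_t^2/L)$. So the variance is at most $\frac12(1+y_t^2/L)$. Under $\pi$,
$$\mathbb E\Phi_{t+1}^2\le\Big(1+\frac1{2L}\Big)\Big((1-1/L)^2\,\mathbb E\Phi_t^2+1\Big)+\frac12\le(1-1/L)\mathbb E\Phi_t^2+2.$$
Thus $\mathbb Ey_t^2\le\mathbb E\Phi_{t+1}^2\le2L$ and $\mathbb E\zeta_t^2\le3/2$. Since $L\le H$, the value is $O(1/L)$. ∎

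### A.7 Main theorem

**Proof of Theorem 1.** The lower bounds follow from (2) and Theorems 3 and 5. When the hypothesis of Theorem 5 fails, $m^{-3/2}\le1024/H$, so (2) suffices. The instance used for randomized memories is tick-valued.

For the upper bounds, the volatility certificate has value at most $1$. This covers every $m$ below an absolute constant. For larger $m$, apply Theorem 6 with $N=\lfloor m/4\rfloor$ and the largest even $n$ such that $4n(n+1)\le m/2$. This gives the bound on $V_{\rm tick}$.

Finally, apply Theorem 7 with $L=\min\{H,m/K'\}$ for $V_{\rm real}$ and with $L=\min\{H,m^2/K'\}$ for $V_{\rm rand}$. Here $K'$ is an absolute constant large enough that at most $m$ states are used. ∎
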